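# Lower Bounds and a Rate-Optimal Algorithm for Identifying Sparse Linear Systems without Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a sparse transition matrix $A\in\mathbb R^{d\times d}$ from one trajectory of $x_{t+1}=Ax_t+w_t$ whose length $T$ is far below $d$. Existing polynomial-time guarantees need a stable system or a specific unit-root structure. We show that it suffices for the resolvent of $A$ to be bounded along one unknown ray from the unit circle to infinity. This covers every symmetric matrix of bounded norm, and it allows unit roots of any multiplicity, Jordan blocks of any size and explosive modes. For a network of degree $s$, our algorithm needs $T\gtrsim s^2\log d$ steps. Its entrywise error is $O(\sqrt{\log d/T}+s^2\log d/T)$, and the leading term is minimax optimal. When the ray condition fails, the algorithm may abstain, but it is unlikely to return a wrong answer. We also show that once the spectrum may encircle the unit disk, identification is at least as hard as sparse recovery from an arbitrarily ill-conditioned Gaussian design.

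## 1 Introduction

Large networks are often observed only once and for a short time. Examples include the prices of thousands of assets, the activity of genes and the voltages in a power grid. In each case one wants to know which units act directly on which others. The basic model is the linear system $x_{t+1}=Ax_t+w_t$ in $\mathbb R^d$, also called a vector autoregression. For unstructured $A$, Simchowitz et al. (2018) showed that least squares needs no mixing when the spectral radius is at most one. Sarkar and Rakhlin (2019) extended the analysis to a class of explosive systems. Both results need more than $d$ observations.

When $A$ is sparse, one hopes for a trajectory length of order $\log d$. The Lasso and related methods achieve this for stable systems (Bento et al., 2010; Basu and Michailidis, 2015; Han et al., 2015; Fattahi et al., 2019). Their bounds diverge as an eigenvalue approaches the unit circle, so they exclude consensus dynamics, conservation laws and cointegrated prices. Least squares under a sparsity constraint needs no mixing (Ziemann et al., 2023), but it searches over supports. To our knowledge it has remained open whether polynomial time and a logarithmic trajectory length are compatible without stability, even for symmetric $A$. The obstacle is conditioning. Individual coordinates may grow without bound while sparse combinations of them stay small.

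We answer this question under one spectral condition. Stability bounds $(zI-A)^{-1}$ on the whole region $|z|\ge1$, whereas we need a bound on a single ray in that region. Under this condition we give a polynomial-time estimator with the optimal entrywise rate. A reduction then shows that dropping the condition would solve an open problem in sparse regression.

The method filters the trajectory to remove its large modes. Filtering mixes the past with the future, so it biases ordinary autoregression. We therefore use an estimating equation that is exactly unbiased under every linear filter. The restricted eigenvalue condition for the filtered design follows from an anti-concentration bound that holds for every $A$ of bounded norm, together with an energy test on the data.

Section 2 gives the model and the lower bounds. Section 3 presents the algorithm and its guarantee and discusses earlier work. Complete proofs are in the appendices.

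## 2 Problem Formulation

We observe $x_0,\dots,x_T\in\mathbb R^d$, where $d\ge3$, the initial state $x_0$ is fixed, and
$$x_{t+1}=Ax_t+w_t,\qquad 0\le t<T. \tag{1}$$
We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_{\max}$ for the largest absolute entry. The failure probability is $\delta\in(0,1)$, and $\ell=\log(d/\delta)$.

### 2.1 Assumptions

Fix constants $\Lambda,K,R\ge1$.

**Assumption 1 (On the network and the noise).**

(a) $\|A\|\le\Lambda$, and each row and each column of $A$ has at most $s\ge1$ nonzero entries.

(b) The variables $w_{t,j}$ are independent, with mean zero, variance one and $\mathbb E\exp(w_{t,j}^2/K^2)\le2$.

**Assumption 2 (On the spectrum).** There is an angle $\omega_0$, unknown to the learner, such that
$$\|(re^{i\omega_0}I-A)^{-1}\|\le R\qquad\text{for all }r\ge1 .$$

Assumption 2 does not limit the number of eigenvalues on or outside the unit circle. It holds in the following cases.

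1. Every symmetric $A$ satisfies it with $\omega_0=\pi/2$ and $R=1$.
2. If $A+A^\top\succeq0$, it holds with $\omega_0=\pi$ and $R=1$, because $\|(rI+A)v\|\ge r\|v\|$. This includes every $A$ with $\|A-I\|\le1$, such as a small-step Euler discretization of any linear system, or a Jordan block of any size at $1$.
3. If $A$ has an eigenbasis with condition number $\kappa_0$ and its spectrum is at distance at least $a$ from some such ray, it holds with $R=\max(1,\kappa_0/a)$.
4. A stable system with $\sup_{|z|\ge1}\|(zI-A)^{-1}\|\le R$ satisfies it for every $\omega_0$.

### 2.2 Lower Bounds

The first bound is statistical and follows from a standard argument.

**Theorem 1.** *Let $d\ge17$, $T\ge\log d$ and $x_0=0$, and let the noise be standard Gaussian. For every estimator $\hat A$ there is a matrix $A$ satisfying Assumptions 1–2 with $s=1$, $\Lambda=1$ and $R=2$ such that*
$$\mathbb P\Big(\|\hat A-A\|_{\max}\ge\tfrac14\sqrt{\log(d-1)/T}\Big)\ge\tfrac12 .$$

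The second bound is computational. In *ill-conditioned sparse recovery*, one receives independent pairs $(X,\langle\beta,X\rangle)$ with $X\sim N(0,\Sigma)$ in $\mathbb R^p$. The covariance satisfies $2^{-B}I\preceq\Sigma\preceq I$, and $\beta$ is $s$-sparse with $\|\beta\|\le1$. The task is to estimate $\beta$ within $\varepsilon$ in $\ell_\infty$. Exhaustive search solves it. No polynomial-time algorithm using $\mathrm{poly}(s,\log p,B,1/\varepsilon)$ samples is known; see Kelner et al. (2021, 2024) for background.

For $r_0\ge1$, let $\mathcal A(r_0)$ consist of the matrices that satisfy Assumption 1(a) with $\Lambda=r_0+1$ and
$$\|(zI-A)^{-1}\|\le1+\frac{2}{\big||z|-r_0\big|}\quad(|z|\ge1,\ |z|\ne r_0),\qquad \|A^t\|\le2r_0^t\quad(t\ge0). \tag{2}$$

**Theorem 2.** *Fix $r_0\ge1$ and let the noise be standard Gaussian. Suppose a polynomial-time algorithm achieves $\|\hat A-A\|_{\max}\le\varepsilon$ with probability at least $3/4$, for every $A\in\mathcal A(r_0)$ and every $x_0$, once $T$ exceeds a fixed polynomial in $s$, $\log d$, $\log(1+\|x_0\|)$ and $1/\varepsilon$. Then ill-conditioned sparse recovery can be solved with probability at least $2/3$ in polynomial time from $\mathrm{poly}(s,\log p,B,1/\varepsilon)$ samples.*

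Thus one circle of eigenvalues, which blocks every ray, creates this barrier. For $r_0=1$ the systems have bounded powers. For $r_0=2$ their resolvents are bounded on the entire unit circle.

**Remark 1.** Theorem 2 is a reduction, and it uses a large initial state, of a size that our upper bound also permits. It leaves open the case where $x_0=0$, the powers of $A$ are bounded and the spectrum fills the unit circle.

## 3 Filtered Two-Sided Regression

### 3.1 Two-Sided Innovations

For $1\le t<T$, define $\xi_t=w_{t-1}-A^\top w_t$. By (1),
$$\xi_t=\sum_{a=-1}^1\Theta_ax_{t+a},\qquad \Theta_{-1}=-A,\quad\Theta_0=I+A^\top A,\quad\Theta_1=-A^\top .$$
We have $\mathbb E[w_{t-1}x_{t'}^\top]=(A^\top)^{t'-t}$ for $t'\ge t$, and $\mathbb E[A^\top w_tx_{t'}^\top]=(A^\top)^{t'-t}$ for $t'>t$. Both expectations vanish otherwise. Therefore
$$\mathbb E[\xi_tx_{t'}^\top]=\mathbf 1\{t=t'\}\,I. \tag{3}$$
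So $\xi_t$ is uncorrelated with the future as well as the past, whatever the spectrum of $A$.

**Definition 1 (Admissible filter).** Let $G(z)=\sum_{h=0}^Lg_hz^h$ have real coefficients, and put $\gamma_a=\sum_hg_hg_{h+a}$. We call $G$ *$\nu$-admissible* if $|G|\le1$ on the unit circle and the matrix $\Gamma=(\gamma_{a-b})_{a,b\in\{-1,0,1\}}$ satisfies $\Gamma\succeq\nu I$.

Given $n\ge4$ with $L+n+1\le T$, set
$$u_t=\sum_hg_hx_{t+h}\quad(0\le t\le n+1),\qquad \eta_t=\sum_hg_h\xi_{t+h}\quad(1\le t\le n).$$
Linearity and (3) give
$$\eta_t=\sum_{a=-1}^1\Theta_au_{t+a},\qquad\mathbb E[\eta_tu_{t'}^\top]=\gamma_{t-t'}I. \tag{4}$$

Let $Z_t=(u_{t-1},u_t,u_{t+1})\in\mathbb R^{3d}$, and let $\theta_j\in\mathbb R^{3d}$ concatenate the $j$th rows of $\Theta_{-1},\Theta_0,\Theta_1$. Then $\eta_{t,j}=\langle\theta_j,Z_t\rangle$, and $\theta_j$ has at most $k=(s+1)^2$ nonzero entries. Define
$$\hat\Sigma=\frac1n\sum_{t=1}^nZ_tZ_t^\top,\qquad\psi_j=(\gamma_1e_j,\gamma_0e_j,\gamma_1e_j),\qquad\hat V=\max_j\frac1n\sum_{t=0}^{n+1}u_{t,j}^2 .$$
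By (4), $\mathbb E[\hat\Sigma]\theta_j=\psi_j$. This is a linear equation with a sparse solution and a known right-hand side. We call $\hat V$ the *energy* of the filter.

### 3.2 The Algorithm

We first construct filters whose energy can be small. For $\rho>1$, $0<\mu\le1/10$ and $\vartheta\in[2\mu,\pi-2\mu]$, let
$$\Omega=\{|z|\le\rho\}\setminus\big\{re^{i\omega}:\ r>1-\mu,\ \omega\in[-\pi,\pi],\ \big||\omega|-\vartheta\big|<\mu\big\}.$$
This is a disk with two narrow channels that end just inside the unit circle. Choose a real polynomial $P$ such that
$$\max_{|z|=1}|P(z)|=1,\qquad\max_{z\in\Omega}|P(z)|\le\tfrac14 . \tag{5}$$
Such a polynomial exists by Lemma 4. Let $D$ bound its degree, and let $J$ be the least integer with $8^J\ge4e\rho^{2D+2}$. With $m=Jn$, the filter is
$$G(z)=P(z)^{2m}\,z^{Dn}\sum_{l=0}^n\binom{m+l-1}{l}\big(1-P(z)P(1/z)\big)^l. \tag{6}$$
The power of $P$ makes $G$ exponentially small on $\Omega$. The sum keeps $|G|$ of order one on an arc whose length does not depend on $n$.

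We take $\rho=\Lambda+1$ and $\mu=1/(10R\rho)$. The angle $\vartheta$ ranges over a grid of $N=O(1/\mu)$ points in $[2\mu,\pi-2\mu]$ that contains both endpoints and has gaps at most $2\mu$. The resulting polynomials $P$ form a fixed finite list that depends only on $\Lambda$ and $R$. We use one degree bound $D$ for the whole list and set
$$n=\Big\lfloor\frac{T-1}{2D(J+1)+1}\Big\rfloor .$$

**Algorithm 1 (Filtered two-sided regression).**

*Input:* the trajectory, the $N$ filters, an energy threshold $V$ and a tolerance $\lambda$.

1. Select the first filter with $\hat V\le V$. If there is none, abstain.
2. For each $j$, compute
$$\hat\theta_j\in\arg\min\big\{\|\theta\|_1:\ \|\hat\Sigma\theta-\psi_j\|_\infty\le\lambda\big\}.$$
Abstain if a program is infeasible. Otherwise assemble the solutions into $\hat\Theta_{-1},\hat\Theta_0,\hat\Theta_1$.
3. Put $\hat\eta_t=\sum_a\hat\Theta_au_{t+a}$ and $\hat S_b=\frac1{n-2}\sum_{t=2}^{n-1}\hat\eta_t\hat\eta_{t+b}^\top$ for $b\in\{-1,0,1\}$.
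4. Return
$$\hat A=\sum_{b=-1}^1(\Gamma^{-1})_{-1,b}\,\hat S_b-\hat\Theta_{-1}-\hat\Theta_1^\top .$$

The algorithm performs convolutions and solves $d$ linear programs, each with $O(d)$ variables and constraints. Its running time is polynomial in $d$ and $T$. It needs neither $s$ nor $\omega_0$.

**Remark 2.** For an explosive system, the filter cancels exponentially large terms. The states must then be recorded with a number of significant bits proportional to $T$, as is needed to resolve noise of order one.

### 3.3 Error Analysis of the Algorithm

**Theorem 3.** *There are a constant $C=C(\Lambda,K,R)$ and choices of $V$ and $\lambda$, depending only on $\Lambda,K,R,d,T,\delta$, with the following properties.*

*(a) Suppose Assumptions 1–2 hold and $T\ge C\big(s^2\ell+\log(1+\|x_0\|)\big)$. With probability at least $1-\delta$, Algorithm 1 returns a matrix satisfying*
$$\|\hat A-A\|_{\max}\le\varepsilon_T:=C\Big(\sqrt{\frac\ell T}+\frac{s^2\ell}{T}\Big). \tag{7}$$

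*(b) Suppose only that Assumption 1 holds and $T\ge Cs^2\ell$. The probability that the algorithm returns a matrix violating (7) is at most $\delta$.*

*(c) Part (a) remains true if Assumption 2 is replaced by*
$$\|(e^{i\omega_0}I-A)^{-1}\|\le R\ \text{ for some }\omega_0,\qquad\|A^t\|\le M(1+t)^\alpha\ \text{ for all }t\ge0 .$$
*In this case the algorithm uses the explicit filters of Appendix B.4, and $V,\lambda,C$ also depend on $M$ and $\alpha$. For each fixed $\alpha\ge0$, the constant $C$ is polynomial in $\Lambda,K,R,M$.*

For $T\ge s^4\ell$, the first term of (7) dominates and matches Theorem 1. Part (c) says that a system with polynomially growing powers pays only for the smallest value of its resolvent norm on the unit circle. By Theorem 2 with $r_0=1$ and $r_0=2$, neither condition in (c) can be dropped unless ill-conditioned sparse recovery is easy.

**Corollary 1.** *Let $\tilde A$ retain the entries of $\hat A$ that exceed $\varepsilon_T$ in absolute value. On the event (7), $\tilde A$ has no false edges and contains every edge with $|A_{ij}|>2\varepsilon_T$. Each row has Euclidean error at most $2\sqrt s\,\varepsilon_T$, and $\|\tilde A-A\|\le2s\varepsilon_T$.*

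Indeed, $\tilde A-A$ is supported on the support of $A$, and its entries are at most $2\varepsilon_T$ in absolute value.

### 3.4 Comparisons with Existing Literature

#### 3.4.1 Problem Formulation

The high-dimensional results of Bento et al. (2010), Basu and Michailidis (2015), Han et al. (2015) and Fattahi et al. (2019) assume stability. Mei and Shi (2024) analyze the Lasso with many unit-root regressors. Their regressors are integrated of order at most one, which excludes large Jordan blocks at $1$ and explosive roots. Assumption 2 allows both. It even allows $A=2I$, for which ordinary least squares is inconsistent in fixed dimension (Phillips and Magdalinos, 2013; Sarkar and Rakhlin, 2019).

Assumption 1 is stronger than the assumptions in several results for stable systems. We bound out-degrees as well as in-degrees, and the noise coordinates are independent with known variance.

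#### 3.4.2 Error Bound Analysis

The closest guarantee is that of Basu and Michailidis (2015). Its constants depend on the supremum of the spectral density over all frequencies. Theorem 3 has the same dependence on $d$ and $T$ and does not require a spectral density to exist. Our minimal trajectory length is of order $s^2\log d$, whereas $s\log d$ suffices for row-wise regression in stable systems. We do not know whether the extra factor is necessary.

Several ingredients come from earlier work.

- Two-sided regression underlies graphical models for stationary time series (Dahlhaus, 2000) and network reconstruction by Wiener filters (Materassi and Salapaka, 2012). For Gaussian noise, (3) is the identity behind score matching (Hyvärinen, 2005).
- Prefiltering is used for marginally stable systems by Simchowitz et al. (2019). The binomial sum in (6) is the classical maximally flat construction (Herrmann, 1971).
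- Step 2 has the form of the estimator of Cai et al. (2011). Step 4 adapts the debiasing formula of Janková and van de Geer (2015).
- Small-ball bounds replace mixing in Simchowitz et al. (2018). Proposition 2 uses the three steps that Li et al. (2021) apply to designs selected by a bandit policy: anti-concentration, a net of sparse vectors, and the transfer principle of Oliveira (2016).

### 3.5 Proof Sketch for the Main Results

#### 3.5.1 Proof Sketch for Theorems 1 and 2

Theorem 1 hides one weak edge among $d-1$ positions and applies Fano's inequality. For Theorem 2, we store the rows of a regression design in a cyclic delay line and attach one node that reads the end of the line with weights $\beta$. We cancel the noise in the line by shifting the initial state. When the stored values are large, this shift is negligible in total variation.

#### 3.5.2 Proof Sketch for Theorem 3

The first two propositions use only Assumption 1. They apply to any fixed $\nu$-admissible filter and any $x_0$. Their constants $C$ are polynomial in $\Lambda$, $K$ and $1/\nu$.

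The first controls the estimating equations by the observed energy.

**Proposition 1.** *Let $n\ge\ell$. With probability at least $1-\delta$, the following bounds hold simultaneously. For each interval $\mathcal I\in\{[1,n],[1,n-2],[2,n-1],[3,n]\}$ and each $|a|\le2$ with $\mathcal I+a\subseteq[0,n+1]$,*
$$\Big\|\frac1{|\mathcal I|}\sum_{t\in\mathcal I}\eta_tu_{t+a}^\top-\gamma_aI\Big\|_{\max}\le C\sqrt{\frac{\max(\hat V,1)\,\ell}{n}}. \tag{8}$$
*For each $|b|\le1$,*
$$\Big\|\frac1{n-2}\sum_{t=2}^{n-1}\eta_t\eta_{t+b}^\top-\sum_{a=-1}^1\gamma_{a-b}\Theta_a\Big\|_{\max}\le C\sqrt{\frac\ell n}. \tag{9}$$

The second gives the restricted eigenvalue condition whenever the energy test is passed.

**Proposition 2.** *Let $\kappa=\nu/(64(1+\Lambda)^2)$, $V\ge1$ and $n\ge CkV\log(dV/\delta)$. With probability at least $1-\delta$, either $\hat V>V$ or*
$$v^\top\hat\Sigma v\ge\kappa\|v\|^2\qquad\text{whenever }\|v\|_1\le2\sqrt k\,\|v\| .$$

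Together they give a preliminary bound for Step 2 that grows with $V$. Step 4 cancels the first-order effect of this error, so $V$ and $s$ enter only the second term of (7).

The spectrum matters only in showing that some filter passes the test.

**Proposition 3.** *Let $P$ satisfy (5), and let $G$ be given by (6).*

*(i) $G$ is a real polynomial of degree at most $2D(J+1)n$. It is $\nu$-admissible with $\nu=c(DJ)^{-5}$, where $c>0$ is an absolute constant.*

*(ii) Suppose Assumption 1(b) holds and the spectrum of $A$ lies in the interior of $\Omega$. Suppose also that $\|(zI-A)^{-1}\|\le R'$ on $\partial\Omega$ and on the arcs $\mathcal W=\{e^{i\omega}:\omega\in[-\pi,\pi],\ ||\omega|-\vartheta|\le2\mu\}$. If $n\ge\max\{\ell,\log(1+\|x_0\|)\}$, then $\hat V\le V$ with probability at least $1-\delta$. Here $V\ge1$ is a polynomial in $K$, $R'$, $\rho$, $1/\mu$ and $1/(\rho-1)$.*

## Appendix A: Proofs of Theorems 1 and 2

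### A.1 Proof of Theorem 1

Put $a=\frac12\sqrt{\log(d-1)/T}\le\frac12$ and $A_j=ae_1e_j^\top$ for $2\le j\le d$. Since $\|A_j\|\le1/2$, these matrices satisfy the assumptions.

Let $\mathbb P_j$ be the law of the trajectory under $A_j$, and let $\mathbb P_0$ be its law under $A=0$. The chain rule gives
$$\mathrm{KL}(\mathbb P_j\|\mathbb P_0)=\frac{a^2}2\sum_{t<T}\mathbb E_jx_{t,j}^2\le\frac{\log(d-1)}8 .$$
For uniform $j$, the same quantity bounds the mutual information between $j$ and the trajectory. By Fano's inequality, every test for $j$ errs with probability at least
$$1-\frac18-\frac{\log2}{\log(d-1)}\ge\frac58 .$$
An estimate with entrywise error below $a/2$ determines $j$, which proves the theorem. ∎

### A.2 Proof of Theorem 2

We may assume $s\ge2$. Take $T$ regression samples with design vectors $X_0,\dots,X_{T-1}$. The system has dimension $d=pT+1$. Its state consists of blocks $v^{(0)},\dots,v^{(T-1)}\in\mathbb R^p$ and a scalar $y$, which evolve as
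$$v^{(i)}_{t+1}=r_0\,v_t^{(i+1\bmod T)}+w_t^{(i)},\qquad y_{t+1}=\langle\beta,v_t^{(0)}\rangle+w_t^y .$$
Thus
$$A=\begin{pmatrix}r_0\Pi&0\\ \bar\beta^\top&0\end{pmatrix},$$
where $\Pi$ is a permutation matrix and $\bar\beta$ is $\beta$ padded with zeros. Assumption 1(a) holds with $\Lambda=r_0+1$.

Put $Q=(zI-r_0\Pi)^{-1}$, so that $\|Q\|\le1/\big||z|-r_0\big|$. The nonzero blocks of $(zI-A)^{-1}$ are $Q$, $z^{-1}\bar\beta^\top Q$ and $z^{-1}$. For $t\ge1$, the nonzero blocks of $A^t$ are $(r_0\Pi)^t$ and $\bar\beta^\top(r_0\Pi)^{t-1}$. Hence (2) holds.

For $0\le t<T$, unrolling the recursion gives
$$v_t^{(0)}=r_0^t\big(v_0^{(t)}+N_t\big),\qquad N_t=\sum_{h<t}r_0^{-1-h}w_h^{(t-1-h)},\qquad\mathbb E\|N_t\|^2\le pT .$$
Let $H=50T\sqrt{2^Bp}$. The reduction draws all the noise itself and sets $v_0^{(t)}=HX_t-N_t$ and $y_0=0$. Then
$$y_{t+1}=r_0^tH\langle\beta,X_t\rangle+w_t^y,$$
so the whole trajectory can be computed from the regression samples.

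Given the noise, the initial blocks are independent with laws $N(-N_t,H^2\Sigma)$. Compare this with the ideal experiment, in which they have law $N(0,H^2\Sigma)$ and are independent of the noise. The divergence between the two joint laws of initial state and noise is
$$\frac1{2H^2}\sum_{t<T}\mathbb E\big[N_t^\top\Sigma^{-1}N_t\big]\le\frac{2^BpT^2}{2H^2}=\frac1{5000}.$$
By Pinsker's inequality, the two trajectories are within $1/100$ in total variation.

In the ideal experiment, Markov's inequality gives $\|x_0\|\le10H\sqrt{pT}$ with probability at least $0.99$. Then both $\log d$ and $\log(1+\|x_0\|)$ are $O(B+\log(2pT))$. Some $T=\mathrm{poly}(s,\log p,B,1/\varepsilon)$ therefore meets the length required by the identification algorithm. The last row of its output gives $\beta$ within $\varepsilon$ with probability at least $0.75-0.01-0.01>2/3$. ∎

## Appendix B: Proof of Theorem 3

Let $w$ be the vector of all noise variables. We use two results of Rudelson and Vershynin (2013, Theorem 1.1 and Corollary 2.4).

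**Lemma 1.** *There are absolute constants $C_0$ and $c_0\in(0,1]$ such that the following hold.*

*(i) For a square matrix $Q$ and $x\ge1$, with probability at least $1-2e^{-x}$,*
$$|w^\top Qw-\operatorname{tr}Q|\le C_0K^2\big(\sqrt x\,\|Q\|_F+x\|Q\|\big).$$

*(ii) For a nonzero matrix $Q$ and any vector $y$,*
$$\mathbb P\big(\|Qw-y\|<\tfrac12\|Q\|_F\big)\le2\exp\Big(-\frac{c_0\|Q\|_F^2}{K^4\|Q\|^2}\Big).$$

Applying (i) to $Q^\top Q$ shows that, with probability at least $1-2e^{-x}$,
$$\|Qw\|^2\le C_0'K^2\|Q\|^2(\operatorname{rank}Q+x), \tag{10}$$
where $C_0'$ is an absolute constant.

We need a version of (ii) that uses only a lower bound on the covariance.

**Lemma 2 (Anti-concentration).** *Let $Y=y+Fw$ with $y$ deterministic. Suppose $FF^\top\succeq S\succeq0$ and $S\ne0$. Then*
$$\mathbb P\big(\|Y\|^2<\tfrac14\operatorname{tr}S\big)\le2\exp\Big(-\frac{c_0\operatorname{tr}S}{K^4\|S\|}\Big).$$

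*Proof.* Let $W=S^{1/2}\big((FF^\top)^{+}\big)^{1/2}$, where $+$ denotes the pseudoinverse. The hypothesis gives $\|W\|\le1$ and $(WF)(WF)^\top=S$. Apply Lemma 1(ii) with $Q=WF$, and use $\|Y\|\ge\|WY\|$. ∎

### B.1 Proof of Proposition 1

The next lemma makes no assumption on the size of $y$ or $F$.

**Lemma 3.** *Let $X=Ew$ and $Y=y+Fw$ have the same dimension, with $\|E\|\le1+\Lambda$ and $\|FE^\top\|\le1$. For $x\ge1$, with probability at least $1-6e^{-x}$,*
$$|X^\top Y-\operatorname{tr}(FE^\top)|\le C\big(\sqrt x\,\|Y\|+x\big).$$

*Proof.* Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $F$, padded with zeros, and put $r=\lceil K^4x/c_0\rceil$. Let $\Pi$ be the orthogonal projection onto the span of $y$ and the top $r$ left singular vectors of $F$. We treat the components along $\Pi$ and $I-\Pi$ separately.

The rank of $\Pi$ is at most $r+1$. By (10), $\|\Pi X\|\le C\sqrt x$ with probability at least $1-2e^{-x}$. Also $|\operatorname{tr}(\Pi FE^\top)|\le r+1$. Hence
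$$|X^\top\Pi Y-\operatorname{tr}(\Pi FE^\top)|\le C\sqrt x\,\|Y\|+Cx .$$
If $\sigma_{r+1}=0$, then $(I-\Pi)F=0$ and the proof is complete.

Otherwise put $\tau^2=\sum_i\min(\sigma_i,\sigma_{r+1})^2$. Then
$$\|(I-\Pi)F\|_F\le\tau,\qquad\|(I-\Pi)F\|\le\sigma_{r+1}\le\tau/\sqrt r .$$
Since $(I-\Pi)y=0$ and $r\ge x$, Lemma 1(i) gives, with probability at least $1-2e^{-x}$,
$$\big|X^\top(I-\Pi)Y-\operatorname{tr}\big((I-\Pi)FE^\top\big)\big|\le C\sqrt x\,\tau .$$

It remains to replace $\tau$ by $\|Y\|$. Let $S$ be $FF^\top$ with its eigenvalues capped at $\sigma_{r+1}^2$. Then $\operatorname{tr}S=\tau^2\ge r\|S\|$. By Lemma 2, $\tau\le2\|Y\|$ with probability at least $1-2e^{-x}$. Adding the two components proves the lemma. ∎

To prove (8), fix $i,j,\mathcal I,a$, and take $X=(\eta_{t,i})_{t\in\mathcal I}$ and $Y=(u_{t+a,j})_{t\in\mathcal I}$. The map $w\mapsto(\xi_t)_t$ has norm at most $1+\Lambda$. Convolution with $g$ has norm at most one, because $|G|\le1$ on the unit circle. Thus $\|E\|\le1+\Lambda$.

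The matrix $FE^\top$ is the covariance between $Y$ and $X$. By (4), it vanishes when $i\ne j$. When $i=j$, it is a submatrix of the Toeplitz operator with symbol $|G|^2$. Hence $\|FE^\top\|\le1$, and its trace is $|\mathcal I|\gamma_a\mathbf 1\{i=j\}$.

Finally, $\|Y\|^2\le n\hat V$ and $|\mathcal I|\ge n/2$. Apply Lemma 3 with $x=\log(240d^2/\delta)=O(\ell)$ to the at most $20d^2$ choices of $(i,j,\mathcal I,a)$. This proves (8) with probability at least $1-\delta/2$.

For (9), equation (4) gives $\mathbb E[\eta_t\eta_{t+b}^\top]=\sum_a\gamma_{a-b}\Theta_a$. Each entry of $\sum_t\eta_t\eta_{t+b}^\top$ is a quadratic form in $w$ whose matrix has norm at most $(1+\Lambda)^2$ and rank at most $n$. Lemma 1(i) and a union bound over $3d^2$ entries prove (9) with probability at least $1-\delta/2$. ∎

### B.2 Proof of Proposition 2

*Step (i): one direction.* The vector $\mathbf x=(x_1,\dots,x_T)$ equals its mean plus $\mathcal D^{-1}w$. Here $\mathcal D$ is block bidiagonal, with $I$ on the diagonal and $-A$ below it. Since $\|\mathcal D\|\le1+\Lambda$,
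$$\operatorname{Cov}(\mathbf x)=(\mathcal D^\top\mathcal D)^{-1}\succeq(1+\Lambda)^{-2}I .$$

Fix a unit vector $v=(v_{-1},v_0,v_1)\in\mathbb R^{3d}$. The vector $Y=(\langle v,Z_t\rangle)_{t=2}^n$ does not involve $x_0$, so $Y=U\mathbf x$ for a deterministic matrix $U$. This matrix is a sum of three operators with norms at most $\|v_a\|$, so $\|U\|^2\le3$. Each row of $U$ has squared norm
$$\sum_{a,b}\gamma_{a-b}\langle v_a,v_b\rangle\ge\nu,$$
so $\|U\|_F^2\ge\nu n/2$. Lemma 2 with $S=(1+\Lambda)^{-2}UU^\top$ gives
$$\mathbb P\big(v^\top\hat\Sigma v<8\kappa\big)\le2\exp\big(-c_0\nu n/(6K^4)\big). \tag{11}$$

*Step (ii): sparse vectors.* Put $q=\min\{3d,\,1+\lceil4kV/\kappa\rceil\}$ and $\epsilon=\sqrt{2\kappa/(qV)}$. For each support of size $q$, take an $\epsilon$-net of the unit sphere on that support. The union of these nets has at most $(9d/\epsilon)^q$ points. By (11) and the assumption on $n$, all of them satisfy $v^\top\hat\Sigma v\ge8\kappa$ with probability at least $1-\delta$.

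Suppose also that $\hat V\le V$. Then the diagonal entries of $\hat\Sigma$ are at most $V$, so $\|\hat\Sigma^{1/2}v\|\le\sqrt V\|v\|_1$ for all $v$. Comparing a $q$-sparse unit vector $v$ with a net point on the same support gives
$$\|\hat\Sigma^{1/2}v\|\ge\sqrt{8\kappa}-\epsilon\sqrt{qV}=\sqrt{2\kappa}.$$

*Step (iii): transfer.* If $q=3d$, the proof is complete. Otherwise we use Lemma 5.1 of Oliveira (2016) in the following form. Suppose a positive semidefinite matrix $\hat\Sigma$ has diagonal entries at most $V$ and satisfies $v^\top\hat\Sigma v\ge2\kappa\|v\|^2$ for all $q$-sparse $v$. Then
$$v^\top\hat\Sigma v\ge2\kappa\|v\|^2-\frac{V\|v\|_1^2}{q-1}\qquad\text{for all }v .$$
When $\|v\|_1^2\le4k\|v\|^2$, the right side is at least $\kappa\|v\|^2$. ∎

### B.3 Proof of Proposition 3

**Lemma 4.** *A real polynomial satisfying (5) exists.*

*Proof.* The set $\Omega$ is compact and star-shaped, and it omits $e^{\pm i\vartheta}$. Hence $\Omega\cup\{e^{i\vartheta},e^{-i\vartheta}\}$ has connected complement. By Runge's theorem, some polynomial is within $1/4$ of $0$ on $\Omega$ and within $1/4$ of $2$ at both points. Everything is symmetric under conjugation, so taking the real parts of the coefficients preserves these bounds. Now divide by the maximum modulus on the unit circle, which exceeds one. ∎

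*Part (i).* Write $G=P^{2m}Q$. Since $z^D(1-P(z)P(1/z))$ is a real polynomial of degree at most $2D$, the factor $Q$ is a real polynomial of degree at most $2Dn$. This gives the degree bound.

On the unit circle, put $q=|P|^2\in[0,1]$. The negative binomial formula gives
$$|G|=q^m\sum_{l=0}^n\binom{m+l-1}l(1-q)^l=\mathbb P\big(\mathrm{Bin}(m+n,q)\ge m\big)\le1 .$$
A binomial distribution with integer mean has that mean as its median. Therefore $|G|\ge1/2$ wherever $q\ge J/(J+1)$.

The function $q$ is a trigonometric polynomial of degree at most $D$ with maximum one. Bernstein's inequality gives $|q'|\le D$. So $|G|\ge1/2$ on an arc of length $\Delta=2/(D(J+1))\le1$.

For $v\in\mathbb R^3$, let $p(\omega)=\sum_{a=-1}^1v_ae^{ia\omega}$. Lagrange interpolation at three points gives
$$\sum_{l=0}^2|p(\omega+l\Delta/3)|^2\ge c\Delta^4\|v\|^2\qquad\text{for every }\omega .$$
Integrating over the first third of the arc yields
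$$v^\top\Gamma v=\frac1{2\pi}\int_{-\pi}^{\pi}|G(e^{i\omega})|^2|p(\omega)|^2\,d\omega\ge c'\Delta^5\|v\|^2,$$
where $c,c'>0$ are absolute constants. This proves admissibility.

*Part (ii).* On the unit circle, $|Q|\le\binom{m+n}n\le2^{m+n}$. The maximum principle, applied to $Q$ and to its reversal, gives $|Q|\le2^{m+n}\rho^{2Dn}$ on $|z|\le\rho$. By (5) and the choice of $J$,
$$|G|\le16^{-m}2^{m+n}\rho^{2Dn}\le(2e\rho^2)^{-n}\qquad\text{on }\Omega .$$

Let $f\in\mathbb R^{n+2}$ be a unit vector, and put $\phi(z)=G(z)\sum_{t=0}^{n+1}f_tz^t$. On $\Omega$, the sum has modulus at most $\sqrt{n+2}\,\rho^{n+1}\le(2\rho^2)^n$. Consequently
$$\max_\Omega|\phi|\le e^{-n},\qquad\frac1{2\pi}\int_{-\pi}^\pi|\phi(e^{i\omega})|^2d\omega\le1. \tag{12}$$

Let $\phi_t$ denote the coefficients of $\phi$. Unrolling (1) gives
$$\sum_tf_tu_t=\sum_t\phi_tx_t=\phi(A)x_0+\sum_hB_hw_h,\qquad B_h=\sum_{t>h}\phi_tA^{t-1-h}.$$
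The generating function of the matrices $B_h$ is a divided difference:
$$\sum_hB_h\zeta^h=\Psi_\zeta(A),\qquad\Psi_\zeta(z)=\frac{\phi(\zeta)-\phi(z)}{\zeta-z}.$$

The curve $\partial\Omega$ encloses the spectrum and has length at most $4\pi\rho$. Cauchy's formula therefore gives, for every polynomial $\chi$,
$$\|\chi(A)\|\le2\rho R'\max_{\partial\Omega}|\chi|. \tag{13}$$
In particular $\|\phi(A)\|\le2\rho R'e^{-n}$, and so $\|\phi(A)x_0\|\le2\rho R'$.

Now let $|\zeta|=1$, and consider two cases.

- If $\zeta\in\mathcal W$, then $\Psi_\zeta(A)=(\phi(\zeta)I-\phi(A))(\zeta I-A)^{-1}$. Its norm is at most $R'|\phi(\zeta)|+2\rho R'^2$.
- If $\zeta\notin\mathcal W$, then $\zeta\in\Omega$, and its distance from $\partial\Omega$ is at least $\mu'=\min(\mu/2,\rho-1)$. By (12), $|\Psi_\zeta|\le2/\mu'$ on $\partial\Omega$. By (13), $\|\Psi_\zeta(A)\|\le4\rho R'/\mu'$.

Put $\sigma=2\rho R'+2\rho R'^2+4\rho R'/\mu'$. Parseval's identity and (12) give, for every $j$,
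$$\operatorname{Var}\Big(\sum_tf_tu_{t,j}\Big)=\frac1{2\pi}\int_{-\pi}^\pi\|e_j^\top\Psi_{e^{i\omega}}(A)\|^2d\omega\le\sigma^2 .$$
The mean of this sum is at most $\sigma$ in absolute value. Since $f$ was arbitrary, $(u_{t,j})_{t=0}^{n+1}=y+Fw$ with $\|y\|\le\sigma$, $\|F\|\le\sigma$ and $\operatorname{rank}F\le n+2$.

Apply (10) with $x=\log(2d/\delta)$ and take a union bound over $j$. As $n\ge\ell$, with probability at least $1-\delta$ the energy $\hat V$ is at most an absolute constant times $K^2\sigma^2$. ∎

### B.4 Proof of Theorem 3

We apply all three propositions with failure probability $\delta/(3N)$. This multiplies $\ell$ by at most $1+\log(3N)$, which we absorb into the constants. Take $V$ from Proposition 3 with $R'=2R$. Let $\lambda=C\sqrt{V\ell/n}$ be the right side of (8) at $\hat V=V$. For $T\ge Cs^2\ell$ with $C$ large, $n$ is at least a constant multiple of $T$ and meets the requirements of Propositions 1 and 2.

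*Part (b).* With probability at least $1-2\delta/3$, Propositions 1 and 2 hold for all $N$ filters. Work on this event, and suppose the algorithm selects a filter, so that $\hat V\le V$.

By (8), $\theta_j$ is feasible in Step 2. Put $\Delta_j=\hat\theta_j-\theta_j$, and let $S$ be the support of $\theta_j$. Minimality of $\|\hat\theta_j\|_1$ gives $\|(\Delta_j)_{S^c}\|_1\le\|(\Delta_j)_S\|_1$, and hence $\|\Delta_j\|_1\le2\sqrt k\|\Delta_j\|$. Feasibility of both vectors gives $\|\hat\Sigma\Delta_j\|_\infty\le2\lambda$. By Proposition 2,
$$\kappa\|\Delta_j\|^2\le\Delta_j^\top\hat\Sigma\Delta_j\le2\lambda\|\Delta_j\|_1\le4\lambda\sqrt k\,\|\Delta_j\| .$$
It follows that
$$\|\Delta_j\|_1\le8k\lambda/\kappa,\qquad\Delta_j^\top\hat\Sigma\Delta_j\le16k\lambda^2/\kappa. \tag{14}$$

Write $E_a=\hat\Theta_a-\Theta_a$, so that $\hat\eta_t=\eta_t+\sum_aE_au_{t+a}$. Expanding $\hat S_b$ gives four averages, which we bound entrywise.

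- By (9), the average of $\eta_t\eta_{t+b}^\top$ is within $C\sqrt{\ell/n}$ of $\sum_a\gamma_{a-b}\Theta_a$.
- By (8) and (14), the average of $\sum_aE_au_{t+a}\eta_{t+b}^\top$ is within $8k\lambda^2/\kappa$ of $\sum_a\gamma_{a-b}E_a$.
- Likewise, the average of $\sum_a\eta_tu_{t+b+a}^\top E_a^\top$ is within $8k\lambda^2/\kappa$ of $\sum_a\gamma_{a+b}E_a^\top=\sum_a\gamma_{a-b}E_{-a}^\top$.
- Entry $(i,j)$ of the last average is the average of $\langle\Delta_i,Z_t\rangle\langle\Delta_j,Z_{t+b}\rangle$. By Cauchy–Schwarz and (14), its absolute value is at most $32k\lambda^2/\kappa$.

Therefore
$$\Big\|\hat S_b-\sum_a\gamma_{a-b}\big(\Theta_a+E_a+E_{-a}^\top\big)\Big\|_{\max}\le C\sqrt{\ell/n}+48k\lambda^2/\kappa .$$
Multiply by $(\Gamma^{-1})_{-1,b}$ and sum over $b$. These weights have $\ell_1$ norm at most $\sqrt3/\nu$, and they select the term $a=-1$. Since $\Theta_{-1}=\Theta_1^\top=-A$, that term is
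$$\Theta_{-1}+E_{-1}+E_1^\top=\hat\Theta_{-1}+\hat\Theta_1^\top+A .$$
Comparing with Step 4, we obtain
$$\|\hat A-A\|_{\max}\le\frac{\sqrt3}\nu\Big(C\sqrt{\ell/n}+48k\lambda^2/\kappa\Big).$$
This is (7), because $k\le4s^2$ and $\lambda^2=O(\ell/n)$.

*Part (a).* It remains to show that some filter passes the energy test. Since $A$ is real, Assumption 2 also holds on the conjugate ray, so we may take $\omega_0\in[0,\pi]$. Choose a grid point with $|\vartheta-\omega_0|\le2\mu$.

Consider a point $re^{i\omega}$ with $1-\mu\le r\le\rho$ and $||\omega|-\vartheta|\le2\mu$. It lies within $\mu+4\mu\rho\le1/(2R)$ of one of the two rays. By a Neumann series, the resolvent exists there and has norm at most $2R$. For $|z|\ge\rho=\Lambda+1$, the resolvent has norm at most one.

So the hypotheses of Proposition 3(ii) hold with $R'=2R$. This filter passes the test with probability at least $1-\delta/3$. On the event used in part (b), every linear program is feasible, so the algorithm returns a matrix satisfying (7).

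*Part (c).* Now take $\mu=1/(20R)$, $D=\lceil128/\mu\rceil$ and $\rho=1+1/D$. Choose $\vartheta$ as in part (a). The points $re^{i\omega}$ considered there are within $5\mu\le1/(2R)$ of $e^{i\omega_0}$ or its conjugate. The resolvent norm at these points is therefore at most $2R$. For $|z|\ge\rho$, it is at most
$$\sum_{t\ge0}M(1+t)^\alpha\rho^{-t-1}\le C_\alpha MD^{\alpha+1}.$$
Thus Proposition 3(ii) applies with $R'=\max(2R,C_\alpha MD^{\alpha+1})$.

In place of Lemma 4, use the explicit polynomial
$$P_0(z)=\sum_{h<D}\cos(h\vartheta)z^h=\frac12\sum_\pm\frac{1-(ze^{\pm i\vartheta})^D}{1-ze^{\pm i\vartheta}}.$$
On $\Omega$, each numerator has modulus at most $1+e$, and each denominator has modulus at least $\mu/2$. Hence $|P_0|\le8/\mu$ on $\Omega$. On the other hand,
$$|P_0(e^{i\vartheta})|\ge\sum_{h<D}\cos^2(h\vartheta)\ge\frac D2-\frac1{2\sin\vartheta}\ge\frac D4\ge\frac{32}\mu .$$
So $P=P_0/\max_{|z|=1}|P_0|$ satisfies (5).

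For these filters, $D=O(R)$, $N=O(R)$ and $J=O(1)$. Consequently $T/n$, $1/\nu$, $1/\kappa$ and $V$ are bounded by polynomials in $\Lambda,K,R,M$ for fixed $\alpha$. The arguments for parts (a) and (b) then give a constant $C$ of the same kind. ∎
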